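# Exact Minimax Bounds for Offline Policy Evaluation with New Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a possibly misspecified model can predict the rewards of a policy that uses arms absent from the log. London and Joachims bound this *reward regression risk* by an empirical risk, an approximation error and a discrepancy. We identify the smallest quantity that can be added to the approximation error as the log grows. The result holds for every pair of policies and every hypothesis class with vanishing Rademacher complexity, convex or not. When contexts do not repeat, the quantity is the value of an explicit game, and an exponential-weights learner attains it. For the risk on the new arms, it has a closed form under every context distribution. We also derive discrepancy bounds from which the reward noise disappears, and prove that their coefficients and their dependence on the Rademacher complexity are optimal.

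## 1 Introduction

Before a recommender system or an ad server is changed, the change is usually tried on logs. Often the catalog has grown since the logs were written, so the policy under test can choose actions (*arms*) for which there is no feedback. Importance weighting says nothing about these arms. Their rewards must be extrapolated by a model, and the model is seldom exactly right.

London and Joachims [19] analyzed this setting for the *direct method* (DM) and the *doubly robust* (DR) estimator [11]. They showed that both biases are controlled by the reward regression risk, the predictor's mean absolute error under the target policy. Their main result bounds this risk using domain adaptation theory. It leaves two problems. First, the bound contains the empirical error against noisy rewards, so it stays large even for a perfect predictor and an unchanged policy. Second, it has no matching lower bound, so one cannot tell which of its terms a better method could reduce.

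We resolve both problems. We first associate a game with any finite family of risk inequalities, and prove that its value is the smallest slack with which a learner can satisfy them (Propositions 1 and 2). This gives our main result: the exact minimax form of the bound of [19], instance by instance (Propositions 3 and 4). The answer depends on how whole ensembles of hypotheses disagree. Pairwise distances, from which discrepancies are built, do not determine it.

We then return to the discrepancy. Replacing the logged rewards by suitably denoised ones removes the noise floor, simultaneously for all target policies (Proposition 5). Finally, we find all attainable coefficients in such bounds (Proposition 6). For policy evaluation, the best coefficients are out of reach of DM and DR, however their shared predictor is trained.

## 2 Preliminaries

We use the setting of [19]. Contexts $x$ are drawn from a distribution $\mathbb D_x$ on a standard Borel space. The old and the current arms are $\mathcal A_0(x)\subseteq\mathcal A_1(x)\subseteq\{1,\dots,K\}$. A known *logging policy*, $\pi_0$, has support $\mathcal A_0(x)$. The log consists of i.i.d. examples $(x_i,a_i,r_i)$, with $a_i\sim\pi_0(x_i)$ and $r_i\in[0,1]$. The unknown mean reward is $\bar\rho(x,a)$.

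A *predictor* maps context-action pairs to $[0,1]$. For a *target policy* $\pi_1$ on $\mathcal A_1$ and a predictor $h$, let $R(\pi_1;h)\triangleq\mathbb E_x\sum_a\pi_1(a|x)h(x,a)$. We want to estimate $R(\pi_1)\triangleq R(\pi_1;\bar\rho)$. On a dataset $S$ of size $n$, the DM estimator is

$$\hat R_{\rm DM}(\pi_1,S;h)\triangleq\frac1n\sum_{i=1}^n\sum_a\pi_1(a|x_i)h(x_i,a).$$

DR adds the correction $\frac1n\sum_i\frac{\pi_1(a_i|x_i)}{\pi_0(a_i|x_i)}(r_i-h(x_i,a_i))$.

For a set of excluded arms $\mathcal E\in\{\emptyset,\mathcal A_0\}$, let

$$\mathcal L_\pi(g,h;\mathcal E)\triangleq\mathbb E_x\sum_{a\notin\mathcal E(x)}\pi(a|x)\,|g(x,a)-h(x,a)|.$$

We omit $\mathcal E$ when it is empty. The absolute bias of DM is at most $\mathcal L_{\pi_1}(h,\bar\rho)$, and that of DR is at most $\mathcal L_{\pi_1}(h,\bar\rho;\mathcal A_0)$ [19, Proposition 1].

Let $\mathcal H$ be a class of predictors, which need not contain $\bar\rho$. Its approximation error and discrepancy [20] are

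$$\lambda_{\mathcal H}(\pi_0,\pi_1)\triangleq\inf_{h\in\mathcal H}\{\mathcal L_{\pi_0}(h,\bar\rho)+\mathcal L_{\pi_1}(h,\bar\rho)\},\qquad \operatorname{disc}(\pi_0,\pi_1)\triangleq\sup_{h,h'\in\mathcal H}|\mathcal L_{\pi_0}(h,h')-\mathcal L_{\pi_1}(h,h')|.$$

Its Rademacher complexity is $\mathfrak R_n(\mathcal H)\triangleq\mathbb E\sup_h\frac1n\sum_i\sigma_ih(x_i,a_i)$, where the $\sigma_i$ are independent uniform signs. The bound that we improve [19, Proposition 3] states that, with probability at least $1-\delta$, every $h\in\mathcal H$ and every $\pi_1$ satisfy

$$\mathcal L_{\pi_1}(h,\bar\rho)\le\frac1n\sum_{i=1}^n|h(x_i,a_i)-r_i|+\lambda_{\mathcal H}(\pi_0,\pi_1)+\operatorname{disc}(\pi_0,\pi_1)+2\mathfrak R_n(\mathcal H)+\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{1}$$

For binary rewards, the first term on the right has expectation at least $\mathbb E\min\{\bar\rho,1-\bar\rho\}$ for every $h$. If all click rates are below $1/2$, this is the entire reward of the logging policy.

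Throughout, $C$ denotes a universal constant whose value may change from line to line. All functions are measurable, and all classes are pointwise separable, so that suprema are measurable. A *learner* is a possibly randomized map from logs to predictors. Its output need not lie in $\mathcal H$.

## 3 Minimax Excess Risk

A bound of the form "risk $\le$ approximation error $+$ slack" is a family of inequalities, one per hypothesis. In this section, we find the least slack for an arbitrary finite family. Let $y\in[0,1]^K$ stand for the predictions at a context, and $u\in[0,1]^K$ for the mean rewards there.

**Definition 1.** A *cost* is a function $c(x,y,u)\in[-B,B]$ that is continuous in $(y,u)$ and convex in $y$. Given costs $c_1,\dots,c_N$, the *excess* of a predictor $g$ is

$$\operatorname{Ex}(g)\triangleq\max_{j\le N}\ \mathbb E_x\,c_j\big(x,g(x,\cdot),\bar\rho(x,\cdot)\big).$$

The *minimax excess* is $M_n\triangleq\inf_{\hat g}\sup\mathbb E[\operatorname{Ex}(\hat g)]$. The infimum is over learners that see $n$ examples and may know $\mathbb D_x$. The supremum is over all conditional reward distributions.

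Write $\langle f,f'\rangle_x\triangleq\sum_a\pi_0(a|x)f_af'_a$, and let $\|\cdot\|_x$ be the associated seminorm.

**Definition 2.** For $\gamma>0$ and a probability vector $q\in\mathbb R^N$, let

$$v_\gamma(x,q)\triangleq\max_{P_1,\dots,P_N}\Big\{\min_y\sum_jq_j\,\mathbb E_{u\sim P_j}c_j(x,y,u)-\gamma\sum_jq_j\|\mu_j-\bar\mu\|_x^2\Big\}.\tag{2}$$

Here $P_j$ is a distribution on $[0,1]^K$ with mean $\mu_j$, and $\bar\mu\triangleq\sum_jq_j\mu_j$. The *value* is $V_\gamma\triangleq\sup_q\mathbb E_x\,v_\gamma(x,q)$. It lies in $[-B,B]$ and is nonincreasing in $\gamma$. We denote its limit by $V_\infty$.

In this game, an adversary draws a secret index $j\sim q$, then draws the mean rewards at each context from $P_j$. If contexts do not repeat, the log depends on $P_j$ only through its mean on the old arms. The second term in Equation 2 charges the adversary for what these means reveal about $j$.

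### 3.1 Attaining the Value

Our learner solves the dual of Equation 2. Given $(x,q)$, it chooses $y,z_1,\dots,z_N\in[0,1]^K$ to minimize the convex function

$$\sum_jq_j\Big(b_j+\frac{\|s_j\|_x^2}{4\gamma}\Big),\tag{3}$$

where

$$s_j\triangleq2\gamma\Big(z_j-\sum_lq_lz_l\Big),\qquad b_j\triangleq\max_{u\in[0,1]^K}\big\{c_j(x,y,u)-\langle s_j,u-\tfrac12\rangle_x\big\}.$$

The pair $(b_j,s_j)$ defines an upper bound on $c_j$ that is affine in $u$. Unlike $c_j$, this bound can be estimated without bias from one noisy reward.

Start from the uniform vector $q^1$. For $i=1,\dots,n$:

1. Let $g_i(x,\cdot)$ be the vector $y$ chosen at $(x,q^i)$.
2. Using the solution at $(x_i,q^i)$, compute $G_{ij}\triangleq b_j+s_{j,a_i}(r_i-\frac12)+\|s_j\|_{x_i}^2/(8\gamma)$.
3. Set $q^{i+1}_j\propto q^i_j\exp(G_{ij}/(16\gamma))$.

The output is $\hat g\triangleq\frac1n\sum_ig_i$. The learner does not use $\mathbb D_x$.

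**Proposition 1.** *For any $\gamma\ge B$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\operatorname{Ex}(\hat g)\le V_\gamma+\frac{B^2}{\gamma}+\frac{32\gamma\ln(2N/\delta)}{n}.$$

### 3.2 Characterizing the Minimax Excess

The same value limits every learner.

**Proposition 2.** *If $\mathbb D_x$ has no atoms, then for all $\gamma>0$ and $n\ge1$,*

$$M_n\ge V_\gamma-4B\sqrt{Bn/\gamma}.$$

*Consequently, $M_n\ge V_\infty$ for every $n$, and $\lim_nM_n=V_\infty$.*

No constant factor is lost, and neither proposition needs a lower bound on the propensities. Both apply to any continuous loss that is convex in the prediction.

## 4 Application to Domain Adaptation

Fix $\mathcal H$, $\pi_1$ and $\mathcal E$. To include the reweighting proposed in [19, Section 4.1], also fix a policy $\pi_0'$ on the old arms and a coefficient $\kappa\ge0$. Define

$$\lambda_\kappa\triangleq\inf_{h\in\mathcal H}\big\{\mathcal L_{\pi_1}(h,\bar\rho;\mathcal E)+\kappa\,\mathcal L_{\pi_0'}(h,\bar\rho)\big\}.$$

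This equals $\lambda_{\mathcal H}(\pi_0,\pi_1)$ when $\kappa=1$, $\pi_0'=\pi_0$ and $\mathcal E=\emptyset$. The difference $\mathcal L_{\pi_1}(g,\bar\rho;\mathcal E)-\lambda_\kappa$ is the excess of $g$ for the costs

$$c_h(x,y,u)\triangleq\sum_{a\notin\mathcal E(x)}\pi_1(a|x)\big(|y_a-u_a|-|h(x,a)-u_a|\big)-\kappa\sum_a\pi_0'(a|x)\,|h(x,a)-u_a|,\tag{4}$$

with $B\triangleq1+\kappa$. Let $M_n(\mathcal H)$ be the minimax expectation of this difference. It is the best additive term that any method can guarantee in expectation from $n$ examples. For finite $\mathcal H'\subseteq\mathcal H$, let $V_\gamma(\mathcal H')$ be the value of the costs $(c_h)_{h\in\mathcal H'}$.

Our rates are stated in terms of

$$\epsilon_n\triangleq\sqrt{\mathfrak R_n(\mathcal H)}+\sqrt{\ln(2/\delta)/n},$$

where the actions in $\mathfrak R_n$ are drawn from $(\pi_0'+\pi_1)/2$. If $\mathcal H$ has a known sup-norm $\xi$-net of size $N$, the same proofs allow $\epsilon_n=\xi+\sqrt{\ln(2N/\delta)/n}$ instead. This includes finite classes, with $\xi=0$.

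**Proposition 3.** *Suppose that $\mathbb D_x$ has no atoms.*

1. *For every $k\ge1$, there is a learner that uses $2n$ examples, does not know $\mathbb D_x$, and satisfies, with probability at least $1-\delta$,*
$$\mathcal L_{\pi_1}(\hat g,\bar\rho;\mathcal E)\le\lambda_\kappa+M_k(\mathcal H)+CB\,(k\epsilon_n^2)^{1/3}.$$
2. *If $\mathfrak R_n(\mathcal H)\to0$, then*
$$\lim_{k\to\infty}M_k(\mathcal H)=\sup_{\text{finite }\mathcal H'\subseteq\mathcal H}V_\infty(\mathcal H').$$

Part 2 identifies the optimal additive term. Part 1 is a finite-sample comparison with every other method. Whatever a method can guarantee from $k$ examples, even with knowledge of $\mathbb D_x$, our learner nearly matches once $\epsilon_n^2\ll1/k$. This holds however poorly the two policies overlap.

### 4.1 Replacing Discrepancy

For the risk on the new arms, which governs the bias of DR, the optimal term has a closed form.

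**Definition 3.** Let $q$ be a finitely supported distribution on $\mathcal H$. Its *spread* under $\pi$ is its mean absolute deviation from its pointwise median:

$$\operatorname{spr}_\pi(q;\mathcal E)\triangleq\mathbb E_x\sum_{a\notin\mathcal E(x)}\pi(a|x)\min_{t\in[0,1]}\sum_hq_h|t-h(x,a)|.$$

The *spread gap* is $\Gamma_\kappa\triangleq\sup_q\{\operatorname{spr}_{\pi_1}(q;\mathcal E)-\kappa\operatorname{spr}_{\pi_0'}(q)\}$.

**Proposition 4.** *Let $\mathbb D_x$ be arbitrary, and let $W^2$ be a known upper bound on $\mathbb E_x\sum_{a\in\mathcal A_0(x)}\pi_0'(a|x)^2/\pi_0(a|x)$.*

1. *There is a learner that uses $2n$ examples and does not know $\mathbb D_x$ or $\Gamma_\kappa$, such that, with probability at least $1-\delta$,*
$$\mathcal L_{\pi_1}(\hat g,h;\mathcal E)\le\kappa\,\mathcal L_{\pi_0'}(h,\bar\rho)+\Gamma_\kappa+CBW\epsilon_n\quad\text{for all }h\in\mathcal H,\tag{5}$$
*and therefore*
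$$\mathcal L_{\pi_1}(\hat g,\bar\rho;\mathcal E)\le\lambda_\kappa+\Gamma_\kappa+CBW\epsilon_n.\tag{6}$$
2. *If $\mathcal E=\mathcal A_0$, then $M_n(\mathcal H)\ge\Gamma_\kappa$ for every $n$.*
3. *We have $\Gamma_\kappa\le\sup_{h,h'\in\mathcal H}\{\mathcal L_{\pi_1}(h,h';\mathcal E)-\frac\kappa2\mathcal L_{\pi_0'}(h,h')\}$. In particular, $\Gamma_2\le\operatorname{disc}(\pi_0',\pi_1)$.*

For $\mathcal E=\mathcal A_0$, there is thus no instance on which $\Gamma_\kappa$ can be replaced by a smaller number. The gap can also vanish while the discrepancy is large. By part 3, this happens whenever target distances are at most $\kappa/2$ times source distances.

Without reweighting, we can take $W=1$. If all propensities are at least $\tau$, we can take $W=\tau^{-1/2}$. For a fixed reweighting, Equation 6 is therefore a second-moment bound of the kind requested in [19, Section 6].

No function of the pairwise distances $\mathcal L_{\pi_0}(h,h')$ and $\mathcal L_{\pi_1}(h,h')$ is exact in the same sense. Appendix A.6 gives two instances with identical pairwise distances, one with $\Gamma_1=0$ and one with $\Gamma_1>0$.

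### 4.2 Handling Unknown Target Policies

In policy optimization, the predictor is trained before the target is chosen. For finite $\mathcal H$, a finite policy class $\Pi_1$ and atomless $\mathbb D_x$, Section 3 settles what is then possible. Prescribe a reweighting and a slack $\beta(\pi_1)$ for each target, and collect the costs $c_h-\beta(\pi_1)$ over all pairs $(h,\pi_1)$. One predictor can meet all of these bounds asymptotically if and only if $V_\infty\le0$.

We can also obtain a bound that, like Equation 1, covers all targets at once. In this subsection, $\epsilon_n$ uses the Rademacher complexity under $\pi_0$ alone. Apply Equation 5 with both the target and the reweighting equal to $\pi_0$, and with $\kappa=1$ and $\mathcal E=\emptyset$. Then $\Gamma_1=0$, and we obtain a predictor $\tilde g$ that is nearly as close to every hypothesis as $\bar\rho$ is. On a third block $S$ of $n$ examples, use $\tilde g$ in place of the rewards:

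$$d(h)\triangleq\frac1n\sum_{i=1}^n|h(x_i,a_i)-\tilde g(x_i,a_i)|.$$

Define the *midpoint estimator*

$$\hat R_{\rm MID}(\pi_1)\triangleq\frac12\sup_{h\in\mathcal H}\big\{\hat R_{\rm DM}(\pi_1,S;h)-d(h)\big\}+\frac12\inf_{h\in\mathcal H}\big\{\hat R_{\rm DM}(\pi_1,S;h)+d(h)\big\}.$$

Let $\Pi_1\circ\mathcal H$ be the class of functions $x\mapsto\sum_a\pi_1(a|x)h(x,a)$ with $\pi_1\in\Pi_1$ and $h\in\mathcal H$.

**Proposition 5.** *For any $\mathbb D_x$, $\mathcal H$ and $\Pi_1$, the following hold with probability at least $1-\delta$.*

1. *Every $h\in\mathcal H$ and every policy $\pi_1$ satisfy $d(h)\le\mathcal L_{\pi_0}(h,\bar\rho)+C\epsilon_n$ and*
$$\mathcal L_{\pi_1}(h,\bar\rho)\le d(h)+\lambda_{\mathcal H}(\pi_0,\pi_1)+\operatorname{disc}(\pi_0,\pi_1)+C\epsilon_n.\tag{7}$$
2. *Every $\pi_1\in\Pi_1$ satisfies*
$$|\hat R_{\rm MID}(\pi_1)-R(\pi_1)|\le\lambda_{\mathcal H}(\pi_0,\pi_1)+\tfrac12\operatorname{disc}(\pi_0,\pi_1)+2\mathfrak R_n(\Pi_1\circ\mathcal H)+C\epsilon_n.\tag{8}$$

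Equation 7 has the form of Equation 1, and its first term is still observable, but it has no noise floor. Equation 8 drops the empirical risk altogether and halves the discrepancy.

### 4.3 Characterizing the Optimal Coefficients

**Definition 4.** Let $\operatorname{err}(\pi_1)$ denote a procedure's error on a target policy. A nonnegative triple $(\alpha_1,\alpha_0,\beta)$ is *attainable* if, for every $\mathbb D_x$, $\pi_0$, finite $\mathcal H$ and finite $\Pi_1$, some procedure has

$$\mathbb E\max_{\pi_1\in\Pi_1}\Big[\operatorname{err}(\pi_1)-\min_{h\in\mathcal H}\{\alpha_1\mathcal L_{\pi_1}(h,\bar\rho)+\alpha_0\mathcal L_{\pi_0}(h,\bar\rho)\}-\beta\operatorname{disc}(\pi_0,\pi_1)\Big]\le o(1)$$

as $n\to\infty$, uniformly over reward distributions.

**Proposition 6.**

1. *The attainable triples are as follows.*

| Error | Attainable if and only if |
|---|---|
| Risk $\mathcal L_{\pi_1}(\hat g,\bar\rho)$ of a learned predictor | $\alpha_1\ge1,\ \alpha_0\ge2,\ \beta\ge1$ |
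| Absolute error of DM or DR, with one learned predictor for all of $\Pi_1$ | $\alpha_1\ge1,\ \alpha_0\ge2,\ \beta\ge1$ |
| Absolute error of an arbitrary estimator of $R(\pi_1)$ | $\alpha_1\ge1,\ \alpha_0\ge1,\ \beta\ge\frac12$ |

2. *For every $n$ and $t\in[n^{-1/2},\frac12]$, there is an instance with $\operatorname{disc}(\pi_0,\pi_1)=0$, $\ln|\mathcal H|\le5nt^2$ and $\mathfrak R_n(\mathcal H)\le4t^2$ on which every estimator of $R(\pi_1)$ from $n$ examples has expected error at least $t/4$ for some $\bar\rho\in\mathcal H$. The same holds for the reward regression risk.*

Our bounds have $\sqrt{\mathfrak R_n(\mathcal H)}$ where Equation 1 has $\mathfrak R_n(\mathcal H)$. By part 2, the square root is unavoidable once the noise floor is removed.

## 5 Related Work

The closest work is that of London and Joachims [19], whose bound descends from [4, 10, 20]. Hanneke and Kpotufe [13] unify many measures of discrepancy through moduli of transfer, and prove minimax rates in terms of them. Amortila et al. [3] obtain constant-factor guarantees under sup-norm misspecification and bounded density ratios; the latter assumption excludes new arms. To our knowledge, none of this work identifies the exact minimax term for a given class and pair of distributions.

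Sachdeva et al. [24] and Kishimoto et al. [16] propose learning methods for deficient support and new actions. Sharp results without overlap are known for correctly specified models, including Lipschitz classes [15] and kernel classes [23]. Our results complement these by allowing an arbitrary mean reward and a nonconvex class.

Several of our ideas come from hypothesis selection in total variation [27]. Bousquet et al. [7, 8] attain the optimal factor there by constructing a proxy that is nearly as close to every hypothesis as the truth is. Recent algorithms build such proxies with multiplicative weights and weighted medians [1, 14, 28]. Our $\tilde g$ is the regression analogue, and we do not claim that special case as a new idea. Hiding a perturbation among points that are never sampled twice is also a standard device in that literature [8, 9].

The learner of Section 3 combines approachability [5], in the multiobjective form of [18], with exploration by optimization [17]. The penalty in Equation 2 is modeled on the decision-estimation coefficient; see [12]. The midpoint estimator averages the two extremal Lipschitz extension formulas [21]. Our contributions are the matching characterization, its closed form on new arms, and the optimal coefficients.

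## 6 Discussion and Future Work

We have determined the unavoidable part of the reward regression risk beyond the approximation error. On the new arms, it is the largest amount by which an ensemble's spread under the target policy exceeds its weighted spread under the source policy. The discrepancy is a pairwise relaxation of this quantity.

Several questions remain. Our learner maintains one weight per element of a net, which is impractical for large classes, so an oracle-efficient version would be useful. The limiting term is exact on each instance, but the rate of approach is shown to be optimal only in the worst case, and we do not know whether the exponent $1/3$ in Proposition 3 can be improved. Finally, when $\mathcal E=\emptyset$ and contexts repeat, a learner may beat $V_\infty$, and we have not determined the exact limit in that case.

## References

[1] A. Aamand, M. Aliakbarpour, J. Chen, S. Silwal, R. Stevens, and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

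[2] C. Aliprantis and K. Border. *Infinite Dimensional Analysis*. Springer, 3rd edition, 2006.

[3] P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. In *Conference on Learning Theory*, 2024.

[4] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Vaughan. A theory of learning from different domains. *Machine Learning*, 79, 2010.

[5] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] O. Bousquet, M. Braverman, K. Efremenko, G. Kol, and S. Moran. Statistically near-optimal hypothesis selection. In *Foundations of Computer Science*, 2021.

[8] O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *Conference on Learning Theory*, 2019.

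[9] S. Chan, I. Diakonikolas, R. Servedio, and X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. In *Neural Information Processing Systems*, 2014.

[10] C. Cortes, M. Mohri, and A. Muñoz Medina. Adaptation based on generalized discrepancy. *Journal of Machine Learning Research*, 20, 2019.

[11] M. Dudík, J. Langford, and L. Li. Doubly robust policy evaluation and learning. In *International Conference on Machine Learning*, 2011.

[12] D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. In *Neural Information Processing Systems*, 2022.

[13] S. Hanneke and S. Kpotufe. Help me help you: The aggregate value of source and target data in transfer learning. arXiv:2408.16189, 2024.

[14] S. Kale, A. Shaeiri, and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

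[15] S. Khan, M. Saveski, and J. Ugander. Off-policy evaluation beyond overlap: Sharp partial identification under smoothness. In *International Conference on Machine Learning*, 2024.

[16] R. Kishimoto, T. Shimizu, K. Kawamura, T. Muroi, Y. Narita, Y. Sasamoto, K. Tateno, T. Udagawa, and Y. Saito. Offline contextual bandits in the presence of new actions. arXiv:2605.18509, 2026.

[17] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. In *Conference on Learning Theory*, 2020.

[18] D. Lee, G. Noarov, M. Pai, and A. Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. In *Neural Information Processing Systems*, 2022.

[19] B. London and T. Joachims. Offline policy evaluation with new arms. In *Offline Reinforcement Learning Workshop at Neural Information Processing Systems*, 2020.

[20] Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. In *Conference on Learning Theory*, 2009.

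[21] E. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

[22] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2nd edition, 2018.

[23] W. Mou, P. Ding, M. Wainwright, and P. Bartlett. Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.

[24] N. Sachdeva, Y. Su, and T. Joachims. Off-policy bandits with deficient support. In *Knowledge Discovery and Data Mining*, 2020.

[25] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

[26] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2nd edition, 2021.

[27] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

[28] L.-Y. Zou. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.

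## A Deferred Proofs

We give distributions on $[0,1]^K$ the weak topology. The problems in Equations 2 and 3 then have compact metric domains, and objectives that are continuous in the optimization variables and measurable in $(x,q)$. Their solutions can therefore be chosen measurably [2, Theorem 18.19].

### A.1 Proof of Proposition 1

We first show that the minimum of Equation 3 is $v_\gamma(x,q)$. Consider

$$F(y,z;P)\triangleq\sum_jq_j\Big(\mathbb E_{u\sim P_j}c_j(x,y,u)-\langle s_j,\mu_j-\tfrac12\rangle_x+\frac{\|s_j\|_x^2}{4\gamma}\Big).$$

This function is continuous, convex in $(y,z)$ and affine in $P$, and both domains are compact and convex. Sion's minimax theorem [25] gives $\min_{y,z}\max_PF=\max_P\min_{y,z}F$.

Maximizing $F$ over $P$ gives Equation 3. For the other order, note that $\sum_jq_js_j=0$, so we may replace $\frac12$ by $\bar\mu$ in $F$. Completing the square,

$$-\langle s_j,\mu_j-\bar\mu\rangle_x+\frac{\|s_j\|_x^2}{4\gamma}\ge-\gamma\|\mu_j-\bar\mu\|_x^2,$$

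with equality for every $j$ when $z=(\mu_1,\dots,\mu_N)$. Hence $\max_P\min_{y,z}F=v_\gamma(x,q)$.

Next, we analyze one round. Let $\eta\triangleq1/(16\gamma)$. Let $\mathbb E_i$ denote expectation given the first $i-1$ examples and $x_i$, and drop the subscript from $\|\cdot\|_{x_i}$. The definition of $b_j$ gives

$$\mathbb E_iG_{ij}\ge c_j\big(x_i,g_i(x_i,\cdot),\bar\rho(x_i,\cdot)\big)+2\eta\|s_j\|^2.$$

Since $\sum_jq^i_js_j=0$, the duality above gives

$$\sum_jq^i_jG_{ij}=v_\gamma(x_i,q^i)-2\eta\sum_jq^i_j\|s_j\|^2.$$

Every coordinate of $s_j$ is at most $2\gamma$ in absolute value, and $|b_j|\le B+\|s_j\|/2$. Therefore

$$|G_{ij}|\le B+\tfrac34\|s_j\|+\tfrac12|s_{j,a_i}|\le\tfrac72\gamma,\qquad\mathbb E_iG_{ij}^2\le\big(B+\tfrac54\|s_j\|\big)^2\le5B^2+2\|s_j\|^2.$$

We now apply $e^t\le1+t+t^2$, which holds for $|t|\le1$. The terms in $\|s_j\|^2$ cancel, leaving

$$\mathbb E_i\sum_jq^i_je^{\eta G_{ij}}\le1+\eta\,v_\gamma(x_i,q^i)+5\eta^2B^2,\tag{9}$$

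$$\mathbb E_i\,e^{-\eta G_{ij}}\le1-\eta\,c_j\big(x_i,g_i(x_i,\cdot),\bar\rho(x_i,\cdot)\big)+5\eta^2B^2.\tag{10}$$

Let $C_{ij}\triangleq\mathbb E_xc_j(x,g_i(x,\cdot),\bar\rho(x,\cdot))$. Both $q^i$ and $C_{ij}$ are determined by the first $i-1$ examples. By the update rule,

$$\frac1N\sum_je^{\eta\sum_iG_{ij}}=\prod_i\sum_jq^i_je^{\eta G_{ij}}.$$

Average Equations 9 and 10 over $x_i$, use $1+t\le e^t$, and iterate over the rounds. This yields

$$\mathbb E\,\frac1N\sum_je^{\eta\sum_iG_{ij}}\le e^{n\eta V_\gamma+5n\eta^2B^2},\qquad\mathbb E\,e^{\eta\sum_i(C_{ij}-G_{ij})}\le e^{5n\eta^2B^2}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$, every $j$ satisfies

$$\eta\sum_iG_{ij}\le n\eta V_\gamma+5n\eta^2B^2+\ln\frac{2N}\delta,\qquad\eta\sum_i(C_{ij}-G_{ij})\le5n\eta^2B^2+\ln\frac{2N}\delta.$$

Adding these and dividing by $n\eta$ gives

$$\frac1n\sum_iC_{ij}\le V_\gamma+\frac{5B^2}{8\gamma}+\frac{32\gamma\ln(2N/\delta)}n.$$

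Finally, convexity in $y$ gives $\operatorname{Ex}(\hat g)\le\max_j\frac1n\sum_iC_{ij}$. ∎

### A.2 Proof of Proposition 2

Let $t\triangleq\sqrt{Bn/\gamma}$. We may assume $t\le1$, since $M_n\ge-B\ge V_\gamma-2B$. Fix a learner and a vector $q$. Let $(P_j(x))_j$ attain the maximum in Equation 2, and set

$$A\triangleq\mathbb E_x\min_y\sum_jq_j\mathbb E_{u\sim P_j(x)}c_j(x,y,u),\qquad Q\triangleq\mathbb E_x\sum_jq_j\|\mu_j(x)-\bar\mu(x)\|_x^2.$$

Then $A-\gamma Q=\mathbb E_xv_\gamma(x,q)$. Let $P'_j(x)$ draw from $P_j(x)$ with probability $1-t$, and return $(\frac12,\dots,\frac12)$ otherwise. Denote the corresponding means by $\mu'_j$ and $\bar\mu'$. Their coordinates lie in $[t/2,1-t/2]$.

*A prior on rewards.* Write $P'_j(x)$ as the law of $U_j(x,\zeta)$, where $U_j$ is measurable and $\zeta$ is uniform on $[0,1]$. Since $\mathbb D_x$ has no atoms, we can partition the contexts into $T$ cells of equal mass. Draw $J\sim q$ and one independent seed $\zeta$ per cell. Set $\bar\rho(x,\cdot)=U_J(x,\zeta)$, using the seed of the cell that contains $x$, and let the rewards be Bernoulli. With $x_0$ a fresh context, the learner's worst-case expected excess is at least

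$$\mathbb E\,c_J\big(x_0,\hat g(x_0,\cdot),\bar\rho(x_0,\cdot)\big).$$

Compare this with an ideal experiment in which each of $x_0,\dots,x_n$ has its own seed. The two experiments can be coupled to agree unless two contexts share a cell, which has probability at most $(n+1)^2/T$. Since $T$ is arbitrary, it suffices to bound the expected cost in the ideal experiment.

*The ideal experiment.* Given $J$, the examples in the log $S$ are i.i.d., with Bernoulli rewards of mean $\mu'_J(x_i)_{a_i}$. The expected cost is $\mathbb E\,\phi(J,S)$, where

$$\phi(j,S)\triangleq\mathbb E_x\mathbb E_{u\sim P'_j(x)}c_j(x,\hat g_S(x,\cdot),u)\in[-B,B].$$

For a randomized learner, we also average over its randomness.

Let $S'$ be a log independent of $J$, with Bernoulli rewards of mean $\bar\mu'(x_i)_{a_i}$. Independence gives $\mathbb E\,\phi(J,S')\ge A-2Bt$.

The Kullback-Leibler divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. Here $p'(1-p')\ge t/4$, so the divergence of the law of $(J,S)$ from that of $(J,S')$ is at most $4nQ/t$. By Pinsker's inequality and the AM-GM inequality,

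$$\mathbb E\,\phi(J,S)\ge A-2Bt-2B\sqrt{\frac{2nQ}t}\ge A-\gamma Q-2Bt-\frac{2B^2n}{\gamma t}=\mathbb E_xv_\gamma(x,q)-4Bt.$$

Taking the supremum over $q$ proves the first claim, and letting $\gamma\to\infty$ gives $M_n\ge V_\infty$. Since the excess is bounded, Proposition 1 with $\gamma=B\sqrt n$ and $\delta=1/n$ gives $\limsup_nM_n\le V_\infty$. ∎

### A.3 Proof of Proposition 3

We use three known facts about $n$ i.i.d. points and classes of $[0,1]$-valued functions. Let $\hat{\mathfrak R}$ be the Rademacher complexity of $\mathcal H$ conditional on the points.

- **(F1)** With probability at least $1-\delta$, all empirical means over a class $\mathcal F$ are within $2\mathfrak R_n(\mathcal F)+\sqrt{\ln(2/\delta)/(2n)}$ of their expectations. By contraction, the class $\{|h-g|:h\in\mathcal H\}$ has complexity at most $\mathfrak R_n(\mathcal H)$ for fixed $g$, and $\{|h-h'|:h,h'\in\mathcal H\}$ has complexity at most $2\mathfrak R_n(\mathcal H)$ [22].
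- **(F2)** With probability at least $1-\delta$, $\hat{\mathfrak R}\le2\mathfrak R_n(\mathcal H)+2\ln(1/\delta)/n$. This is the tail bound for self-bounding functions, applied to $n\hat{\mathfrak R}$ [6, Chapters 3 and 6].
- **(F3)** If $f_1,\dots,f_N\in[-1,1]^n$ have pairwise Euclidean distances at least $b$, then $\mathbb E\max_j\sum_i\sigma_if_{j,i}\ge L^{-1}\min\{b\sqrt{\ln N},b^2\}$ for a universal constant $L$. This is Sudakov minoration for Bernoulli processes [26, Section 6.4].

Replacing $\delta$ by a constant fraction of itself changes $\epsilon_n$ by at most a constant factor. Also, $\mathfrak R_n(\mathcal H)\le\epsilon_n$.

**Lemma 1.** *Let $\nu\triangleq\mathbb D_x\times(\pi_0'+\pi_1)/2$. From $n$ logged contexts, one can construct a finite $\mathcal H'\subseteq\mathcal H$ with the following property. With probability at least $1-\delta/2$, we have $\ln|\mathcal H'|\le Cn\epsilon_n^2$, and every $h\in\mathcal H$ is within $C\epsilon_n$ of $\mathcal H'$ in $L^1(\nu)$.*

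*Proof.* Draw an action from $(\pi_0'+\pi_1)/2$ at each context. Set $\xi^2\triangleq L\hat{\mathfrak R}+1/n$. Let $\mathcal H'$ be a maximal subset of $\mathcal H$ whose pairwise empirical $L^1$ distances exceed $\xi$. It is finite, because $[0,1]^n$ is compact.

By Cauchy-Schwarz, the pairwise Euclidean distances on the sample exceed $\xi\sqrt n$. Thus (F3) gives

$$\xi^2>L\hat{\mathfrak R}\ge\min\Big\{\xi\sqrt{\ln|\mathcal H'|/n},\ \xi^2\Big\},$$

so $\ln|\mathcal H'|\le n\xi^2$. By (F2), $\xi\le C\epsilon_n$. By maximality, each $h$ is within empirical distance $\xi$ of $\mathcal H'$, and (F1) converts this into distance $C\epsilon_n$ in $L^1(\nu)$. Each of (F1) and (F2) is applied with failure probability $\delta/4$. ∎

Replacing $h$ by $h'$ changes the expression inside $\lambda_\kappa$ by at most $2B\|h-h'\|_{L^1(\nu)}$.

*Part 1.* Build $\mathcal H'$ from the first $n$ examples, and work on the event of Lemma 1. Set $\ell\triangleq\ln(4|\mathcal H'|/\delta)\le Cn\epsilon_n^2$ and $\theta\triangleq(k\ell/n)^{1/3}$. If $\theta>1$ or $\epsilon_n>1$, any output satisfies the claim, because all excesses lie in $[-B,B]$.

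When $\theta\le1$, run the learner of Section 3.1 on the other $n$ examples, with the costs $(c_h)_{h\in\mathcal H'}$ and $\gamma=Bk/\theta^2\ge B$. Proposition 2 gives

$$V_\gamma(\mathcal H')\le M_k(\mathcal H')+4B\theta\le M_k(\mathcal H)+4B\theta.$$

Moreover, $B^2/\gamma\le B\theta$ and $32\gamma\ell/n=32B\theta$. By Proposition 1, with conditional probability at least $1-\delta/2$, the excess over $\mathcal H'$ is at most $M_k(\mathcal H)+37B\theta$. Passing from $\mathcal H'$ to $\mathcal H$ adds at most $CB\epsilon_n\le CB(k\epsilon_n^2)^{1/3}$.

*Part 2.* For every finite $\mathcal H'\subseteq\mathcal H$, Proposition 2 gives $M_k(\mathcal H)\ge M_k(\mathcal H')\ge V_\infty(\mathcal H')$. Conversely, if $\mathfrak R_n(\mathcal H)\to0$, Lemma 1 shows that $\mathcal H$ has a finite $\xi$-net $\mathcal H'$ in $L^1(\nu)$ for every $\xi>0$. Then $M_k(\mathcal H)\le M_k(\mathcal H')+2B\xi$, and the right side tends to $V_\infty(\mathcal H')+2B\xi$. Let $\xi\to0$. ∎

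### A.4 Proof of Proposition 4

*Part 1.* Take $\mathcal H'$ and $\ell$ as in Appendix A.3. By Cauchy-Schwarz, $W\ge1$, and point masses $q$ show that $\Gamma_\kappa\ge0$. The claim is therefore trivial if $\ell>n$. Otherwise, use the costs

$$c'_h(x,y,u)\triangleq\sum_{a\notin\mathcal E(x)}\pi_1(a|x)\,|y_a-h(x,a)|-\kappa\sum_a\pi_0'(a|x)\,|h(x,a)-u_a|,\qquad h\in\mathcal H'.$$

To bound their value, let $y_a$ in Equation 2 be a $q$-median of the numbers $h(x,a)$. After averaging over $h$ and $x$, the first sum equals $\operatorname{spr}_{\pi_1}(q;\mathcal E)$.

For the second sum, let $\Delta_{h,a}\triangleq|\mu_{h,a}-\bar\mu_a|$. Jensen's inequality and the triangle inequality give

$$\mathbb E_{u\sim P_h}|h(x,a)-u_a|\ge|h(x,a)-\bar\mu_a|-\Delta_{h,a}.$$

Since $\bar\mu$ does not depend on $h$, the terms $|h(x,a)-\bar\mu_a|$ average to at least $\operatorname{spr}_{\pi_0'}(q)$. The penalty absorbs the remaining terms, because for $a\in\mathcal A_0(x)$,

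$$\kappa\pi_0'(a|x)\Delta_{h,a}-\gamma\pi_0(a|x)\Delta_{h,a}^2\le\frac{\kappa^2\pi_0'(a|x)^2}{4\gamma\,\pi_0(a|x)}.$$

Hence $V_\gamma\le\Gamma_\kappa+\kappa^2W^2/(4\gamma)$ for these costs.

Apply Proposition 1 to the second block of examples, with $\gamma=BW\sqrt{n/\ell}\ge B$ and failure probability $\delta/2$. For all $h\in\mathcal H'$,

$$\mathcal L_{\pi_1}(\hat g,h;\mathcal E)-\kappa\mathcal L_{\pi_0'}(h,\bar\rho)\le\Gamma_\kappa+34BW\sqrt{\ell/n}.$$

Lemma 1 extends this to $\mathcal H$ at a cost of $CB\epsilon_n$, which proves Equation 5. Equation 6 follows from the triangle inequality.

*Part 2.* Fix $q$ and draw $h\sim q$. Let the rewards be deterministic, equal to the pointwise $q$-median on the old arms and to $h$ on the new arms. The log is independent of $h$, so every learner has

$$\mathbb E\,\mathcal L_{\pi_1}(\hat g,\bar\rho;\mathcal A_0)\ge\operatorname{spr}_{\pi_1}(q;\mathcal A_0).$$

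Using $h$ in the infimum that defines $\lambda_\kappa$ gives $\mathbb E\lambda_\kappa\le\kappa\operatorname{spr}_{\pi_0'}(q)$. Subtract, and take the supremum over $q$.

*Part 3.* Draw $h$ and $h'$ independently from $q$. For any $\pi$ and $\mathcal E$,

$$\operatorname{spr}_\pi(q;\mathcal E)\le\mathbb E\,\mathcal L_\pi(h,h';\mathcal E)\le2\operatorname{spr}_\pi(q;\mathcal E).$$

The first inequality uses $h'(x,a)$ as a candidate in Definition 3. The second is the triangle inequality through the median. Apply the first to $\pi_1$ and the second to $\pi_0'$. ∎

### A.5 Proof of Proposition 5

Apply Equation 5 to the first two blocks. Conditionally on $\tilde g$, apply (F1) to the third. With probability at least $1-\delta$, all $h\in\mathcal H$ and $\pi_1\in\Pi_1$ satisfy

$$\mathcal L_{\pi_0}(h,\tilde g)\le\mathcal L_{\pi_0}(h,\bar\rho)+C\epsilon_n,\qquad|d(h)-\mathcal L_{\pi_0}(h,\tilde g)|\le C\epsilon_n,\tag{11}$$

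$$|\hat R_{\rm DM}(\pi_1,S;h)-R(\pi_1;h)|\le2\mathfrak R_n(\Pi_1\circ\mathcal H)+C\epsilon_n.\tag{12}$$

Equation 11 gives the claimed bound on $d(h)$, and does not involve the target. For any policy $\pi_1$ and any $h,h'\in\mathcal H$, it also gives

$$\mathcal L_{\pi_1}(h,h')\le\mathcal L_{\pi_0}(h,h')+\operatorname{disc}(\pi_0,\pi_1)\le d(h)+d(h')+D,\tag{13}$$

where $D\triangleq\operatorname{disc}(\pi_0,\pi_1)+C\epsilon_n$. Therefore

$$\mathcal L_{\pi_1}(h,\bar\rho)\le d(h)+\mathcal L_{\pi_0}(h',\bar\rho)+\mathcal L_{\pi_1}(h',\bar\rho)+D+C\epsilon_n.$$

Taking the infimum over $h'$ proves Equation 7.

For part 2, let

$$R_-\triangleq\sup_h\{R(\pi_1;h)-d(h)\},\qquad R_+\triangleq\inf_h\{R(\pi_1;h)+d(h)\}.$$

Since $|R(\pi_1;h)-R(\pi_1;h')|\le\mathcal L_{\pi_1}(h,h')$, Equation 13 gives $R_--R_+\le D$. Thus, for every $h$,

$$R(\pi_1;h)-d(h)-\frac D2\le R_--\frac D2\le\frac{R_-+R_+}2\le R_++\frac D2\le R(\pi_1;h)+d(h)+\frac D2.$$

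It follows that

$$\Big|\frac{R_-+R_+}2-R(\pi_1)\Big|\le\mathcal L_{\pi_1}(h,\bar\rho)+\mathcal L_{\pi_0}(h,\bar\rho)+\frac D2+C\epsilon_n.$$

The estimator $\hat R_{\rm MID}(\pi_1)$ differs from $(R_-+R_+)/2$ by at most the right side of Equation 12. Taking the infimum over $h$ proves Equation 8. ∎

### A.6 Proof of Proposition 6

*Sufficiency.* Use Proposition 5 with $\delta=1/n$. Equation 8 gives the third row of the table. Equation 7, applied to a minimizer of $d$, gives the first.

For the second row, evaluate DM or DR with that minimizer on fresh data. The bias is at most the reward regression risk. Each estimator averages i.i.d. terms dominated by the integrable variable $1+\pi_1(a|x)/\pi_0(a|x)$. It therefore converges in mean to its expectation, uniformly over predictors and reward distributions.

*Necessity for arbitrary estimators.* Take one context, one old arm and one new arm, and let $\pi_1$ play the new arm. Write functions as pairs (old, new). Let the rewards be deterministic, equal to $(\frac12,0)$ or $(\frac12,1)$. The two logs are identical, so any estimate has expected error at least $\frac12$ in one of the cases. The error allowed by Definition 4 is at most

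- $\alpha_1/2$, if $\mathcal H=\{(\frac12,\frac12)\}$;
- $\alpha_0/2$, if $\mathcal H=\{(0,0),(1,1)\}$;
- $\beta$, if $\mathcal H=\{(\frac12,0),(\frac12,1)\}$.

This proves necessity in the third row. It also gives $\alpha_1\ge1$ in the other two.

*Necessity for predictors, DM and DR.* Let $N\ge5$, and let $x=(I,\omega)$ be uniform on $\{1,\dots,N\}\times\{0,1\}^N$. Arm $0$ is old, and arms $1$ and $2$ are new. For parameters $s,t\in[0,1]$, let $\mathcal H$ consist of

$$h_j(x,0)=s\,\mathbb 1\{I=j\},\qquad h_j(x,1)=t\omega_j,\qquad h_j(x,2)=t(1-\omega_j),\qquad j\le N.$$

Let $\Pi_1$ be the set of deterministic policies on the new arms. Distinct hypotheses are at distance $2s/N$ under $\pi_0$, and at distance $t/2$ under every $\pi_1\in\Pi_1$.

Draw $J$ uniformly. Let the rewards be $0$ on the old arm and $h_J$ on the new arms. Then $\mathcal L_{\pi_0}(h_J,\bar\rho)=s/N$ and $\mathcal L_{\pi_1}(h_J,\bar\rho)=0$, and the log is independent of $J$. With $\bar\omega\triangleq\frac1N\sum_j\omega_j$, any real function $f$ computed from the log satisfies

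$$\mathbb E|f(x)-t\omega_J|\ge t\,\mathbb E\min\{\bar\omega,1-\bar\omega\}\ge\frac t2\big(1-N^{-1/2}\big).\tag{14}$$

Taking $f=\hat g(\cdot,1)$ gives a lower bound on the reward regression risk of the policy that always plays arm $1$.

On $\Pi_1$, DM and DR coincide. Because the context space is finite, they converge to $R(\pi_1;\hat g)$ uniformly over policies and predictors. Let $e\triangleq\hat g-h_J$. Consider the two policies that choose, at each context, the new arm with the larger and the smaller value of $e$. Their limiting signed errors differ by

$$\mathbb E_x|e(x,1)-e(x,2)|=2\,\mathbb E_x|f(x)-t\omega_J|,\qquad\text{where }f\triangleq\frac{\hat g(\cdot,1)-\hat g(\cdot,2)+t}2.$$

So Equation 14 also gives a lower bound, up to $o(1)$, on the expected maximum error of DM and DR.

With $(s,t)=(1,4/N)$, the discrepancy is zero, and attainability forces $\alpha_0\ge2(1-N^{-1/2})$. With $(s,t)=(0,1)$, the approximation error is zero and the discrepancy is $\frac12$, which forces $\beta\ge1-N^{-1/2}$. Let $N\to\infty$.

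The first of these instances also proves the remark in Section 4.1. Take $\pi_0'=\pi_0$, and let the target always play arm $1$. The uniform $q$ gives $\Gamma_1\ge(1-2N^{-1/2})/N>0$. If we instead set $h_j(x,1)=h_j(x,0)$, all pairwise distances under these two policies are unchanged, but $\Gamma_1=0$.

*Part 2.* Let $N=\lceil e^{4nt^2}\rceil$, and let $x$ be uniform on $\{\pm1\}^N$. Take one old arm, one new arm played by $\pi_1$, and Bernoulli rewards. Let $\mathcal H$ consist of

$$h_0=\big(\tfrac12,\ 0\big),\qquad h_j=\big(\tfrac12+tx_j,\ t+tx_j\big)\quad(1\le j\le N).$$

Distinct hypotheses are at distance $t$ on each arm, so the discrepancy is zero. Since $nt^2\ge1$, we have $\ln|\mathcal H|\le5nt^2$. Every hypothesis is within $t$ of the fixed function $(\frac12,t)$ everywhere. Massart's finite class lemma [22] then gives $\mathfrak R_n(\mathcal H)\le t\sqrt{2\ln|\mathcal H|/n}\le4t^2$, under any policy.

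The likelihood ratio of the log under $h_j$ to the log under $h_0$ is $\Lambda_j=\prod_i(1+2tx_{i,j}(2r_i-1))$. Under $h_0$, we have $\mathbb E\Lambda_j\Lambda_l=1$ for $j\ne l$, and $\mathbb E\Lambda_j^2=(1+4t^2)^n\le N$. The uniform mixture over $j\ge1$ therefore has $\chi^2$-divergence at most $1$ from the law under $h_0$, and total variation distance at most $\frac12$.

The policy's value is $0$ under $h_0$, and $t$ under every other hypothesis. Hence, for any estimator $\hat R$,

$$\mathbb E_{h_0}|\hat R|+\frac1N\sum_{j=1}^N\mathbb E_{h_j}|\hat R-t|\ge\frac t2.$$

Some hypothesis therefore gives expected error at least $t/4$. The claim for the reward regression risk follows from $|R(\pi_1;\hat g)-R(\pi_1)|\le\mathcal L_{\pi_1}(\hat g,\bar\rho)$. ∎
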